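# How much can variable selection improve the estimation of spatial spillover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focused information criterion (FIC) has recently been adapted to spatial lag models, with the spillover term $\log|I_n-\rho W|$ among its targets. We ask how much the choice of covariates can improve the estimation of this target. The model is Gaussian, and the number of covariates may be proportional to the sample size $n$. For symmetric weights the answer is one ninth: no estimator has a local maximum risk asymptotically below $8/9$ of that of the adjusted likelihood estimator which keeps every covariate. The constant is attained. For well-conditioned designs the bound persists when the true model is known to have at most $s$ covariates, provided $s\gg(n^2\log n)^{1/3}$, and the exponent $2/3$ cannot be lowered. For row-normalized weights the risk can be reduced by an arbitrarily large factor. We also construct a spillover FIC. Its model average is asymptotically normal without any sparsity, is never worse than the adjusted estimator to first order, and reaches the lower bound when a small submodel is approximately correct.

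## 1 Introduction

In many applications of the spatial lag model (SLM), the quantity of interest is the strength of the interaction between regions, and the covariates are only controls. The focused information criterion of Claeskens and Hjort (2003) suits this situation, since it ranks submodels by the risk of a chosen estimand. Pandhare, Kappara and Mukhopadhyay (2025) developed it for the SLM, together with an averaged version called the sAFIC. One of their focus functions contains the spillover term $\log|I_n-\rho W|$.

Their limit theory is centred at the model without covariates. At that point the expected information between $\rho$ and the regression coefficients vanishes, so all submodels have the same limiting risk for the spillover term. This leaves a basic question open. Can the choice of covariates improve the estimation of spillover at all, and if so, by how much?

The question matters most when covariates are numerous. Efficient estimation in large spatial autoregressions has been studied for dimensions that are small relative to $n$; see Gupta (2023). Gueuning and Claeskens (2018) give a high-dimensional FIC for non-spatial regression. When there are many covariates or fixed effects, the established method for the SLM is the adjusted quasi-maximum likelihood estimator (QMLE) of Yu, Bai and Ding (2015) and Martellosio and Hillier (2020). It keeps all covariates and recentres the profile score. We know of no efficiency bound for $\rho$ with general weights and proportionally many covariates.

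The closest earlier results concern other models. Godambe (1976) and Lindsay (1982) established the optimality of conditional scores among estimating functions, and Lindsay (1985) gained efficiency by shrinking nuisance parameters inside such scores. Our construction uses this idea. Moreira (2009) obtained an efficiency bound for regular invariant estimators in a dynamic panel with fixed effects. Brown (1990), Golubev and Härdle (2000) and Spiess (2017) show in regression settings how the risk for a nuisance vector enters the risk for a scalar target.

This paper determines the gain available from selection in the SLM. We prove a lower bound over all estimators, so it covers every selection, averaging or penalization method, and we give a criterion that attains it. Comparing the bound with the adjusted QMLE gives the constant $8/9$ for symmetric weights. We also find the level of exact sparsity at which the bound starts to hold. Up to logarithms it is $n^{2/3}$, rather than the $n^{1/2}$ familiar from inference on a regression coefficient (Cai and Guo, 2017).

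Section 2 introduces centred submodel scores and computes their information exactly. Section 3 gives the lower bound, and Section 4 develops the criterion. Two designs are worked out in Section 5, and Section 6 concludes. Assumptions and proofs are collected in the appendices.

## 2 Spillover-focused selection and centred scores

### 2.1 Model and notation

Let
$$Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),\qquad \theta=(\rho,\sigma^2,\beta),\tag{2.1}$$
where $W$ is known and $X$ is $n\times p$ of rank $p<n$. A submodel $S\subseteq\{1,\dots,p\}$ keeps the columns in $S$. The *narrow* model keeps none and the *wide* model keeps all.

Let $P_S$ be the orthogonal projection onto the span of the columns in $S$. Write $P=P_{\rm wide}$, $M=I-P$, $\nu=n-p$ and $m=X\beta/\sigma$. Define
$$G=W(I-\rho W)^{-1},\qquad \tau=\operatorname{tr}(MG)/\nu,\qquad A=MGP,\qquad B=MG^\top P,$$
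$$H=M\{(G+G^\top)/2-\tau I\}M,\qquad T=2\|H\|_F^2 .$$
A subscript $r$ means that a trial value $r$ replaces $\rho$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\beta\|_0$ counts nonzero entries. The matrices, $p$ and $\theta$ may all depend on $n$.

### 2.2 The selection problem for a spillover focus

A *spillover focus* is a function $\mu(\rho)$ whose first two derivatives are bounded uniformly in $n$. The main examples are $\rho$ itself and $n^{-1}\log|I-\rho W|$, whose derivative is $-\operatorname{tr}(G)/n$.

The $(\beta,\rho)$ block of the Fisher information is $X^\top GX\beta/\sigma^2$, which is zero at $\beta=0$. Hence, for fixed $p$ and $\beta=\delta/\sqrt n$, the first-order bias of a spillover estimate is zero in every submodel, and its variance is the same in every submodel. We therefore compare submodels at finite $n$ and then let $p$ grow.

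### 2.3 Centred submodel scores and their information

Put $u_r=(I-rW)Y$. The profile score of submodel $S$ at $r$ is a positive multiple of
$$u_r^\top(I-P_S)\{G_r-n^{-1}\operatorname{tr}(G_r)I\}u_r .$$
If $r$ is the true value, the direction of $Mu_r$ is uniform and independent of $(Pu_r,\|Mu_r\|)$. Subtracting the conditional mean given this pair leaves the *centred score*
$$g_S(r)=u_r^\top(H_r+L_{S,r})u_r,\qquad L_S=A+B(I-P_S).\tag{2.2}$$
It has mean zero at $r=\rho$ for every $\beta$, even when $S$ omits important covariates. The equation $g_{\rm wide}(r)=0$ defines the adjusted QMLE $\hat\rho_{\rm wide}$, which is our benchmark for estimation without selection.

The covariances and slopes of these scores are
$$V_{SS'}=\sigma^{-4}E\,g_S(\rho)g_{S'}(\rho)=T+\operatorname{tr}(L_S^\top L_{S'})+(L_Sm)^\top L_{S'}m,\tag{2.3}$$
$$N_S=-\sigma^{-2}E\,g_S'(\rho)=T+\operatorname{tr}\{L_S^\top(A+B)\}+(L_Sm)^\top Am .\tag{2.4}$$
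Write $V_S=V_{SS}$. The Godambe information of $g_S$ is $\mathcal J_S=N_S^2/V_S$. We compare it with the information in the conditional score,
$$\mathcal J_*=T+\|Am\|^2+\|A+B\|_F^2 .\tag{2.5}$$

**Theorem 1.** *Suppose that $I-\rho W$ is invertible and $T>0$. The following hold for every $n$, $X$ and $\beta$.*

1. *With $R_S=\|B(I-P_S)m\|^2+\|BP_S\|_F^2$,*
$$0\le \mathcal J_*-\mathcal J_S=R_S-(N_S-V_S)^2/V_S .$$
2. *The wide model satisfies*
$$1-\frac{\mathcal J_{\rm wide}}{\mathcal J_*}\le\frac19\left(1+\frac{2\|M(G-G^\top)P\|_F}{\mathcal J_*^{1/2}}\right)^2 .$$
3. *If $W$ is symmetric, then with $x=T+\|Am\|^2$ and $\alpha=\|A\|_F^2$,*
$$\frac{\mathcal J_*}{\mathcal J_{\rm wide}}=1+\frac{x\alpha}{(x+2\alpha)^2}\le\frac98 .$$

**Remark 1.** For fixed $p$, bounded $\|m\|$ and $\|G\|$, and $T$ of order $n$, the information lost by $S$ is $R_S+O(1/n)$. This breaks the tie described in Section 2.2. If $\hat\beta_S$ is the least squares fit of $u_\rho$ in submodel $S$, padded with zeros, then
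$$R_S=nE(\hat\beta_S-\beta)^\top K(\hat\beta_S-\beta),\qquad K=X^\top GMG^\top X/(n\sigma^2).$$
This is the model-dependent part of the risk behind the sAFIC, with $K$ in place of its weight matrix. Thus the scalar spillover focus behaves like an averaged focus. Its weights come from the *reverse* spatial lags $G^\top X$.

## 3 A lower bound under local misspecification

Theorem 1 compares estimating equations. A procedure that simply deletes covariates is not of this type and might do better, so we now consider arbitrary estimators.

Around a point $\theta_0$, define
$$\mathcal N(d)=\left\{\theta:\ |\rho-\rho_0|\le n^{-2/5},\ |\sigma/\sigma_0-1|\le n^{-2/5},\ \|X(\beta-\beta_0)\|^2\le d\sigma_0^2\right\}.$$
When $\beta_0=0$, define also
$$\mathcal N^{\rm sp}(s)=\{\theta\in\mathcal N(s):\|\beta\|_0\le s\}.$$
In the second set, a submodel of size at most $s$ is exactly correct.

**Theorem 2.** *Let the assumptions of Appendix A hold at $\theta_0$. Suppose that either*

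1. *$\mathcal N_n=\mathcal N(d_n)$ with $d_n/(1+pn^{-1/2})\to\infty$; or*
2. *$\beta_0=0$, the condition number of $X$ is bounded, and $\mathcal N_n=\mathcal N^{\rm sp}(s_n)$ with $s_n^3/(n^2\log n)\to\infty$.*

*Then, for every spillover focus,*
$$\inf_{\hat\mu}\sup_{\theta\in\mathcal N_n}E_\theta\{\hat\mu-\mu(\rho)\}^2\ge\frac{\mu'(\rho_0)^2}{\mathcal J_*(\theta_0)}-o(1/n).\tag{3.1}$$
*The infimum is over all estimators, including those that know $\theta_0$ and $\mathcal N_n$.*

These neighbourhoods can be small. Suppose $p$ is proportional to $n$, the design is well conditioned, and $d_n$ or $s_n$ is $o(n)$. Then the average coefficient moves by a vanishing fraction of its standard error.

The proof hides part of a change in covariance inside a random mean, a device used in variance estimation (Wang, Brown, Cai and Levine, 2008). The new step is to imitate an arbitrary bounded covariance perturbation with exactly sparse coefficients; see Lemma 1 in Appendix B.

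## 4 The spillover FIC

### 4.1 Estimation of the risk

Let $\mathcal M$ be a nonrandom list of submodels that contains the wide model and satisfies $\log|\mathcal M|=o(n)$. For example, it may contain all submodels of size at most $k_n$, for any $k_n=o(n)$.

As in Hjort and Claeskens (2003), we also allow averages of models. For a probability vector $w$ on $\mathcal M$, put $L_w=\sum_Sw_SL_S$. Define $g_w$, $V_w$, $N_w$ and $\mathcal J_w$ by using $L_w$ in place of $L_S$.

At a trial value $r$, let $\hat\sigma^2=\|Mu_r\|^2/\nu$ and $\hat m=Pu_r/\hat\sigma$. With all matrices evaluated at $r$, set
$$\hat V_w=T+\|L_w\hat m\|^2,\qquad \hat N_w=T+\operatorname{tr}(L_w^\top B)+(L_w\hat m)^\top A\hat m,$$
$$\operatorname{FIC}(w)=\hat V_w/\hat N_w^2 .\tag{4.1}$$
We put $\operatorname{FIC}(w)=\infty$ if $\hat N_w\le0$.

### 4.2 The algorithm

Let $\mathcal R$ be the parameter interval of Assumption 1.

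1. Compute the zero $\hat\rho_{\rm wide}$ of $g_{\rm wide}$, which is decreasing on $\mathcal R$. If there is no zero, take the endpoint where $|g_{\rm wide}|$ is smallest.
2. Round $\hat\rho_{\rm wide}$ to the nearest point $\bar\rho$ of $\mathcal R\cap n^{-1/2}\mathbb Z$.
3. At $r=\bar\rho$, find a minimizer $\hat w$ of (4.1), breaking ties by a fixed measurable rule. For *selection*, minimize over single submodels. For *averaging*, minimize over all probability vectors.
4. Report $\bar\rho+g_{\hat w}(\bar\rho)/(\hat\sigma^2\hat N_{\hat w})$, truncated to $\mathcal R$.

Call the results $\hat\rho_{\rm sel}$ and $\hat\rho_{\rm avg}$. The rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

### 4.3 The limiting distribution of the estimators

We say that $\hat\rho$ *has information* $\mathcal J$ if $\mathcal J^{1/2}(\hat\rho-\rho)$ converges to $N(0,1)$ in distribution and in all moments. In that case $\mu(\hat\rho)$ has mean squared error $\mu'(\rho)^2/\mathcal J+o(1/n)$. Let
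$$\mathcal J_{\mathcal M}=\max\{\mathcal J_w:N_w>0\}.$$

**Theorem 3.** *The following hold along every sequence of models and parameters satisfying Appendix A.*

1. *$\hat\rho_{\rm wide}$ has information $\mathcal J_{\rm wide}$.*
2. *$\hat\rho_{\rm avg}$ has information $\mathcal J_{\mathcal M}\ge\mathcal J_{\rm wide}$, and $\mathcal J_{\mathcal M}\operatorname{FIC}(\hat w)\to1$ in probability.*
3. *$\hat\rho_{\rm sel}$ has mean squared error $O(1/n)$. If*
$$\min_{S\in\mathcal M}\{|S|+\|(I-P_S)m\|^2\}=o(n),\tag{4.2}$$
*then both $\hat\rho_{\rm sel}$ and $\hat\rho_{\rm avg}$ have information $\mathcal J_*$.*
4. *Let $W$ be symmetric, let $\mathcal M$ contain the narrow model, and suppose $\alpha=\|A\|_F^2>0$. With $y=\alpha+\|Am\|^2$,*
$$\mathcal J_{\mathcal M}-\mathcal J_{\rm wide}\ge\frac{\alpha^2T}{y(T+y)} .$$

By part 2, the interval $\hat\rho_{\rm avg}\pm1.96\operatorname{FIC}(\hat w)^{1/2}$ has asymptotic coverage $95\%$, uniformly in the parameters. It needs no sparsity and no correction for the search. By part 4, for symmetric weights with $\alpha$ of order $n$, the adjusted QMLE is strictly improved at first order for *every* $\beta$ allowed by Assumption 2.

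### 4.4 The gain from selection

The smallest achievable risk, relative to keeping every covariate, is
$$\mathcal E_n=\frac{\inf_{\hat\mu}\sup_{\mathcal N_n}E_\theta\{\hat\mu-\mu(\rho)\}^2}{\sup_{\mathcal N_n}E_\theta\{\mu(\hat\rho_{\rm wide})-\mu(\rho)\}^2}.$$

**Theorem 4.** *In the setting of Theorem 2, let $d_n=o(n)$ in case 1 and $s_n=o(n)$ in case 2. Let $|\mu'(\rho_0)|$ be bounded away from zero. Then*
$$\mathcal E_n\ge\mathcal J_{\rm wide}(\theta_0)/\mathcal J_*(\theta_0)-o(1).$$
*If $\theta_0$ satisfies (4.2), equality holds up to $o(1)$, and both FIC estimators attain the infimum asymptotically. Moreover, $\mathcal E_n\to1$ if $p=o(n)$, and for symmetric weights*
$$\liminf_{n\to\infty}\mathcal E_n\ge 8/9 .$$

## 5 Two worked designs

The first design shows that the constant $8/9$ and the exponents in Theorem 2 are sharp. The second shows that symmetry cannot be replaced by row normalization.

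**Theorem 5.** *Take $\beta_0=0$ and $\mu(\rho)=\rho$.*

1. *Let $W$ be symmetric with zero diagonal and $\liminf\|W\|_F^2/n>0$, and let Assumption 1 hold. Let $X$ have independent standard normal entries, with $p/n\to\gamma\in(0,1)$. Risks are conditional on $X$, and limits are in probability. For the neighbourhoods of Theorem 4,*
$$\mathcal E_n\to\frac{1}{1+\gamma(1-\gamma)/2},$$
*which equals $8/9$ at $\gamma=1/2$.*
2. *In the same design, take instead $\mathcal N(d_n)$ with $d_n=o(\sqrt n)$, or $\mathcal N^{\rm sp}(s_n)$ with $s_n^3\log n=o(n^2)$. Then the minimax risk is at most $\{1-\gamma^2+o_P(1)\}/\mathcal J_*$, so (3.1) fails.*
3. *Let $W$ be the row-normalized adjacency matrix of $p$ disjoint stars, each with a fixed number $k\ge2$ of leaves. Let the columns of $X$ be the indicators of the stars, and fix $\rho_0\in(-1,1)$. For the neighbourhoods of Theorem 4,*
$$\mathcal E_n\to\left\{1+\frac{k-1}{2(1-\rho_0)^2}\right\}^{-1}.$$

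The star design has network fixed effects, as in Lee, Liu and Lin (2010). With three regions per star and $\rho_0=1/2$, selection reduces the risk to one third. The ratio tends to zero as $k\to\infty$ or $\rho_0\to1$.

## 6 Concluding remarks and future directions

Variable selection has no first-order value for spillover unless the number of covariates is comparable to the sample size. In that regime its value depends on the weights. With symmetric weights it can remove at most one ninth of the local risk, unless the analyst assumes a smaller neighbourhood than those of Theorem 2. With asymmetric weights it can remove almost all of the risk.

Three matters remain open. First, a factor $(\log n)^{2/3}$ separates the sparsity conditions of Theorems 2 and 5. Second, we prove normality of the single selected estimator only under (4.2), so the averaged estimator should be used for inference in general. Third, the proofs rely on Gaussian errors, and we make no claim about the constant for other error laws.

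## A Appendix: Assumptions and discussion

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

**Assumption 1.** For a fixed compact interval $\mathcal R$, we have $\|W\|\le C$ and $\sup_{r\in\mathcal R}\|(I-rW)^{-1}\|\le C$.

**Assumption 2.** The value $\rho$ stays in a compact subset of the interior of $\mathcal R$, and $\|X\beta\|^2\le Cn\sigma^2$.

**Assumption 3.** For all $r\in\mathcal R$, we have $T_r\ge cn$ and $\operatorname{tr}(MG_r^2)-\nu\tau_r^2\ge cn$.

Assumption 1 follows from the usual bounds on row and column sums (Lee, 2004). Assumption 3 says that the covariates do not absorb the spatial structure. It implies $\nu\ge cn$. For symmetric $W$ its second inequality follows from its first, because the left side equals $T_r/2+\|A_r\|_F^2$.

Suppose that $W$ has zero diagonal, real eigenvalues $\omega_i$ and $\operatorname{tr}(W^2)\ge cn$. The eigenvalues $\omega_i/(1-r\omega_i)$ of $G_r$ then differ pairwise by at least $c|\omega_i-\omega_j|$, so
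$$\operatorname{tr}(G_r^2)-n^{-1}(\operatorname{tr}G_r)^2\ge cn.\tag{A.1}$$
For such weights Assumption 3 holds whenever $p=o(n)$, since inserting $M$ changes the relevant traces by $O(p)$. Section B.5 verifies it in two designs with $p$ proportional to $n$.

## B Appendix: Proofs

By scaling, take $\sigma=1$, or $\sigma_0=1$ when working in a neighbourhood. We use two standard facts. The concentration bounds are in Vershynin (2018, Chapters 5 and 6).

**(F1)** Let $q=Z^\top\Phi Z+a^\top Z$, where $Z\sim N_n(0,I)$, $\|\Phi\|\le C$ and $\|a\|^2\le Cn$. Then
$$\Pr(|q-Eq|>x\sqrt n)\le Ce^{-cx^2}\qquad(0\le x\le C\sqrt n).$$
If also $\operatorname{Var}q\ge cn$, the standardized $q$ is asymptotically normal, because each cumulant of $q$ is $O(n)$.

**(F2)** A centred $\lambda$-Lipschitz function of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$ is sub-Gaussian with scale $C\lambda$. For a Haar matrix in $SO(n)$ with the Frobenius metric, the scale is $C\lambda/\sqrt n$.

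### B.1 Proof of Theorem 1

Put $e=M\epsilon$ and $\zeta=P\epsilon$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P_\theta)$. At the true parameter,
$$g_S=e^\top He+e^\top L_Sm+e^\top L_S\zeta .$$
The likelihood score for $\rho$ is $\epsilon^\top G(m+\epsilon)-\operatorname{tr}G$. Subtracting its conditional mean given $(\zeta,\|e\|)$ gives
$$g_*=e^\top He+e^\top Am+e^\top(A+B)\zeta.\tag{B.1}$$
Terms of these three types are mutually orthogonal. This gives (2.3) and $\|g_*\|_2^2=\mathcal J_*$.

Differentiating the identity $E_\theta g_S(\rho)=0$ in $\rho$ shows that $N_S$ is the covariance of $g_S$ with the score. Since $g_S$ has conditional mean zero, $N_S=\langle g_S,g_*\rangle$, which is (2.4).

It follows that $\mathcal J_*-\mathcal J_S$ is the squared distance from $g_*$ to the line spanned by $g_S$. The difference
$$g_*-g_S=e^\top B\{P_S\zeta-(I-P_S)m\}$$
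has squared norm $R_S$, and its inner product with $g_S$ is $N_S-V_S$. Part 1 follows.

For part 2, write $g_*=a+b$ with $b=e^\top(A+B)\zeta$, so that $\langle a,b\rangle=0$. Then
$$g_*-\tfrac43g_{\rm wide}=\tfrac13(b-a)-\tfrac23e^\top(A-B)\zeta .$$
Since $\|b-a\|_2^2=\mathcal J_*$, the triangle inequality gives the claim.

If $W$ is symmetric then $A=B$. Hence $\mathcal J_*=x+4\alpha$, $N_{\rm wide}=x+2\alpha$ and $V_{\rm wide}=x+\alpha$. This gives the identity in part 3. The bound follows from $(x+2\alpha)^2\ge8x\alpha$, and is a case of Kantorovich's inequality. ∎

### B.2 Proof of Theorem 2

Fix $L>0$ and put $\ell=L/\sqrt n$. We may assume $d_n,s_n\le n$, since decreasing them shrinks the neighbourhood. The following lemma supplies priors which, after Gaussian smoothing, approximately solve a heat equation.

**Lemma 1.** *Let $D$ be a symmetric $p\times p$ matrix with $\|D\|\le C$. In either case of Theorem 2, for large $n$, there are laws $\Pi_t$, $|t|\le\ell$, for a vector $b\in\mathbb R^p$ with the following properties. All bounds are uniform in $t$.*

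*(i) $\Pi_t$ is a finite mixture of centred, possibly degenerate, normal laws. Its weights do not depend on $t$, and its covariances are affine in $t$.*

*(ii) In case 1, $E_t\|b\|^2=o(d_n)$. In case 2, $E_t(\|b\|^2+\|b\|_0)=o(s_n)$.*

*(iii) Let $z=b+Z$, with $Z\sim N_p(0,I)$ independent of $b$. Uniformly over bounded smooth $f$ with bounded derivatives,*
$$\left|\frac{d}{dt}E_tf(z)+E_t\operatorname{tr}\{D\nabla^2f(z)\}\right|\le o(\sqrt n)\,\{E_tf(z)^2\}^{1/2}.\tag{B.2}$$

*Proof.* For a centred normal vector with covariance $\Sigma_t$,
$$\frac d{dt}Ef=\tfrac12E\operatorname{tr}(\dot\Sigma_t\nabla^2f).\tag{B.3}$$
In case 1, take $\Pi_t=N(0,2\ell\|D\|I-2tD)$. The left side of (B.2) is then zero, and $E_t\|b\|^2\le C\ell p=o(d_n)$. The rest of the proof treats case 2.

*Step 1: splitting $D$.* Choose $h\to0$ so slowly that $h^7s_n^3/(n^2\log n)\to\infty$. Put
$$\eta=hs_n/n,\qquad \kappa=(\eta/\log n)^{1/2}.$$
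Then
$$\frac{\ell}{\eta\kappa}=\ell\,\eta^{-3/2}\sqrt{\log n}=o(h^2).\tag{B.4}$$

Consider the sets $a=\{i,j\}$ with $i\le j$ and $D_{ij}\ne0$. Call $a$ *light* if $i\ne j$ and $|D_{ij}|\le\kappa$, and *heavy* otherwise. Let $D^0$ be the symmetric matrix that keeps only the light entries. Each row of $D$ has bounded Euclidean norm, so its heavy entries have absolute sum at most $C/\kappa$. In particular $\|D^0\|\le C/\kappa$.

Let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_p)$ have independent Bernoulli$(\eta)$ entries. Theorem 1.1 of Tropp (2008) implies that, for a symmetric matrix $D^0$ with zero diagonal and any $q\ge\max(2,2\log p)$,
$$(E\|\Xi D^0\Xi\|^q)^{1/q}\le C\Big\{q\max_{i,j}|D^0_{ij}|+\sqrt{\eta q}\,\max_j\|D^0_{\cdot j}\|+\eta\|D^0\|\Big\}.$$
For $q=8\log n$, each term is $O(\sqrt{\eta\log n})$. By Markov's inequality, for a suitable constant $C_1$, the set
$$\mathcal G=\{\xi:\|\Xi D^0\Xi\|\le C_1\sqrt{\eta\log n}\}$$
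has probability at least $1-n^{-8}$.

*Step 2: the prior.* Given $\xi$, let
$$b^0\sim N\big(0,\ h^2\Xi-2t\eta^{-2}1_{\mathcal G}(\xi)\,\Xi D^0\Xi\big).$$
For each heavy $a=\{i,j\}$, let $\xi_a$ be Bernoulli with mean $\pi_a=\eta\kappa|D_{ij}|$. Let $y_a$ be a centred normal vector supported on $a$, with covariance
$$h^2I_a-2tD_{ij}U_a/\pi_a .$$
Here $I_a$ is the coordinate projection onto $a$, and $U_a$ has entry one in positions $(i,j)$ and $(j,i)$ and zero elsewhere. Take all $\xi_a$ and $y_a$ independent of each other and of $(\xi,b^0)$, and set
$$b=b^0+\sum_{a\ \rm heavy}\xi_ay_a .$$

By (B.4), for large $n$ all these covariance matrices are positive semidefinite, with diagonal entries at most $2h^2$. The expected number of Bernoulli variables equal to one is at most $C\eta p=o(s_n)$. This proves (i) and (ii).

*Step 3: the derivative.* Write $\partial_a=\partial_i\partial_j$ and $\|f\|_2=\{E_tf(z)^2\}^{1/2}$. Put $c_a=2D_{ij}$ if $i\ne j$, and $c_a=D_{ii}$ if $i=j$. Applying (B.3) conditionally on the Bernoulli variables gives
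$$-\frac d{dt}E_tf(z)=\sum_{a\ \rm light}c_aE_t[1_{\mathcal G}\,\partial_af(z)\mid\xi_i=\xi_j=1]+\sum_{a\ \rm heavy}c_aE_t[\partial_af(z)\mid\xi_a=1].$$

We represent each conditioning by adding to $b$ a vector $x_a$ supported on $a$ and independent of $Z$. For heavy $a$, take $x_a=(1-\xi_a)y_a$. The conditional expectation then equals $E_t\partial_af(z+x_a)$.

For light $a$, let $\xi^a$ be $\xi$ with coordinates $i$ and $j$ set to one. If $\xi^a\in\mathcal G$, then $\xi\in\mathcal G$, since taking a principal submatrix does not increase the norm. In this case the law of $b^0$ given $\xi$ is a coordinate marginal of its law given $\xi^a$. Generate the missing coordinates from their conditional normal law and call the added vector $x_a$. If $\xi^a\notin\mathcal G$, put $x_a=0$. The conditional expectation for $a$ now equals
$$E_t\partial_af(z+x_a)-E_t[1\{\xi^a\notin\mathcal G\}\,Z_iZ_jf(z)],$$
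where we integrated by parts in the last term.

Since $\Pr(\xi^a\notin\mathcal G)\le n^{-8}\eta^{-2}\le n^{-6}$, the last term is at most $n^{-3}\|f\|_2$ in absolute value. Summing over $a$,
$$-\frac d{dt}E_tf(z)=\sum_ac_aE_t\partial_af(z+x_a)+O(1/n)\|f\|_2.\tag{B.5}$$
Given the Bernoulli variables, each coordinate of $x_a$ is centred normal with variance at most $2h^2$.

*Step 4: removing the shifts.* Let $\phi$ be the standard normal density on $\mathbb R^p$, and put $\Psi_a(x)=(\partial_a\phi)(Z-x)/\phi(Z)$. Integration by parts gives
$$E_t\{\partial_af(z+x_a)-\partial_af(z)\}=E_t\{f(z)Q_a\},\qquad Q_a=\Psi_a(x_a)-\Psi_a(0).$$

Condition on everything except $Z$. Then $Q_a$ depends only on the coordinates of $Z$ in $a$, and it integrates to zero in each of them separately. Two distinct sets have an index that belongs to just one of them. Hence the $Q_a$ are orthogonal.

For $x$ supported on $a$, each derivative of $\Psi_a$ in a coordinate of $a$ is a cubic polynomial in $Z-x$ times $\exp(x^\top Z-\|x\|^2/2)$. Its second moment is at most $C(1+\|x\|)^6e^{\|x\|^2}$. Integrating along the segment from $0$ to $x_a$ gives
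$$E_tQ_a^2\le C\,E_t\big(\|x_a\|^2e^{2\|x_a\|^2}\big)\le Ch^2 .$$
Therefore
$$E_t\Big(\sum_ac_aQ_a\Big)^2\le Ch^2\|D\|_F^2=o(n).$$
Together with (B.5) and the Cauchy–Schwarz inequality, this proves (B.2). ∎

*A least favourable family.* Evaluate $G$, $\tau$ and $m$ at $\theta_0$. In case 1, let $\tilde X$ have orthonormal columns with the same span as those of $X$. In case 2, let $\tilde X=X/\|X\|$. In both cases $\|\tilde X\|\le1$ and the smallest singular value of $\tilde X$ is at least $c$. So there is a symmetric $D$ of bounded norm with
$$\tilde XD\tilde X^\top=P\{(G+G^\top)/2-\tau I\}P .$$

For $|t|\le\ell$, put
$$\sigma_t=1-t\tau,\qquad \Gamma_t=G(I-tG)^{-1}-\tau I/\sigma_t,\qquad m_t=m-tP\Gamma_0m .$$
Draw $b\sim\Pi_t$ and choose the parameters
$$\rho=\rho_0+t,\qquad \sigma=\sigma_t,\qquad X\beta=\sigma_t(m_t+\tilde Xb).$$
Then $\|X(\beta-\beta_0)\|\le CL+2\|b\|$, and in case 2 the vector $\beta$ is a multiple of $b$. By Lemma 1(ii) and Markov's inequality, $\theta\in\mathcal N_n$ with probability $1-o(1)$, uniformly in $t$.

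*Its Fisher information.* Observing $Y$ is equivalent to observing
$$u=(I-\rho_0W)Y=\sigma_t(I-tG)^{-1}v,\qquad v=m_t+\tilde Xb+\epsilon,$$
where now $\epsilon\sim N_n(0,I)$. Fix $t$. Let $F$ be smooth with compact support, and define $f(v)=F\{\sigma_t(I-tG)^{-1}v\}$.

We can write $\epsilon=\tilde XZ+\epsilon'$, with $\epsilon'\sim N(0,I-\tilde X\tilde X^\top)$ independent of $Z$. Apply (B.2) to the function $z\mapsto Ef(m_t+\tilde Xz+\epsilon')$, and bound its second moment by Jensen's inequality. With the chain rule, this gives
$$\frac d{dt}E_tF(u)=E_t\big[(\Gamma_tv-P\Gamma_0m)^\top\nabla f-\operatorname{tr}(P\Gamma_0P\,\nabla^2f)\big]+o(\sqrt n)\|F\|_2 ,$$
where $\|F\|_2^2=E_tF(u)^2$. Integration by parts in $\epsilon$ turns the expectation on the right into $E_t\{F(u)\Lambda_t\}$, with
$$\Lambda_t=\epsilon^\top\Gamma_tv-\operatorname{tr}\Gamma_t-\epsilon^\top P\Gamma_0m-\epsilon^\top P\Gamma_0P\epsilon+\operatorname{tr}(P\Gamma_0).$$

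Replace $\Gamma_t$ by $\Gamma_0=G-\tau I$, and $v$ by $m+\epsilon$. This changes $\Lambda_t$ in $L^2$ by at most
$$C\ell\sqrt n+C(E_t\|b\|^2)^{1/2}=o(\sqrt n).$$
Since $\operatorname{tr}(M\Gamma_0)=0$, the resulting expression is exactly $g_*$ in (B.1). Thus
$$\Big|\frac d{dt}E_tF(u)\Big|\le\{\mathcal J_*^{1/2}+o(\sqrt n)\}\|F\|_2 .$$

The law of $u$ is a finite mixture of nondegenerate normal laws with smooth parameters, so its score in $t$ lies in $L^2$. The functions $F$ are dense in $L^2$. Hence the Fisher information satisfies $I(t)\le\mathcal J_*+o(n)$, uniformly in $t$.

*The risk bound.* Give $t$ the density $\lambda(t)=\ell^{-1}\cos^2\{\pi t/(2\ell)\}$, whose Fisher information is $\pi^2/\ell^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of any estimator below by
$$\frac{\{\int\mu'(\rho_0+t)\lambda(t)\,dt\}^2}{\int I(t)\lambda(t)\,dt+\pi^2/\ell^2}\ \ge\ \frac{\mu'(\rho_0)^2}{\mathcal J_*+\pi^2n/L^2}-o(1/n).$$

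Truncate the estimator to the range of $\mu$ on $[\rho_0-\ell,\rho_0+\ell]$. Under the prior this does not increase the loss, and it makes the loss $O(1/n)$. Parameters outside $\mathcal N_n$ then contribute $o(1/n)$ to the Bayes risk. The displayed bound therefore also holds for the maximum risk over $\mathcal N_n$. Since $\mathcal J_*\ge T\ge cn$ and $L$ is arbitrary, (3.1) follows. ∎

### B.3 Proof of Theorem 3

*Step 1: nonrandom weights.* Uniformly in $w$, we have $cn\le V_w\le Cn$ and $|N_w|\le Cn$. Expanding the traces gives
$$T+\operatorname{tr}(A^\top B)=\|M(G-\tau I)M\|_F^2+\operatorname{tr}(MG^2)-\nu\tau^2\ge cn,$$
and the same holds at every $r\in\mathcal R$. Hence $N_{\rm wide}\ge cn$ and $\hat N_{\rm wide}\ge cn$.

Let $w^*$ attain $\mathcal J_{\mathcal M}$. Then $\mathcal J_{\mathcal M}\ge\mathcal J_{\rm wide}\ge cn$, so $N_{w^*}=(V_{w^*}\mathcal J_{\mathcal M})^{1/2}\ge cn$.

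Each $g_w(r)$ is a quadratic form in $Y$ whose matrix and first two derivatives in $r$ have bounded norm. For nonrandom $w$, Taylor's formula and (F1) give
$$g_w(r)=g_w(\rho)-N_w(r-\rho)+O_P(1),\tag{B.6}$$
uniformly for $|r-\rho|\le C/\sqrt n$. By (F1), $g_w(\rho)/V_w^{1/2}$ is asymptotically standard normal.

*Step 2: the wide estimator.* With $e_r=Mu_r$, we have $g_{\rm wide}(r)=e_r^\top WY-\tau_r\|e_r\|^2$. Also $\tau_r'=\operatorname{tr}(MG_r^2)/\nu$. Differentiating,
$$-g_{\rm wide}'(r)=\|MWY-\tau_re_r\|^2+(\tau_r'-\tau_r^2)\|e_r\|^2\ge c\|e_r\|^2 .$$
So $g_{\rm wide}$ is almost surely strictly decreasing. Since $E\|e_r\|^2\ge cn$, its mean has the sign of $\rho-r$ and absolute value at least $cn|r-\rho|$. Applying (F1) at $r=\rho\pm x/\sqrt n$ yields
$$P_\theta(\sqrt n\,|\hat\rho_{\rm wide}-\rho|>x)\le Ce^{-cx^2}.\tag{B.7}$$
The same bound holds for $\bar\rho$. Equations (B.6) and (B.7) prove part 1.

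*Step 3: change of measure.* Let $\mathbb P_r$ be the law of the data at $(r,1,\beta)$. Under $\mathbb P_r$, $u_r\sim N(m,I)$. Under $P_\theta$, its mean differs from $m$ by $O(\sqrt n|r-\rho|)$, and its covariance differs from $I$ by $O(|r-\rho|)$ in norm.

For $0<v<2$, the likelihood ratio of $N(a,v)$ to $N(0,1)$ has second moment $\{1-(v-1)^2\}^{-1/2}e^{a^2/(2-v)}$. Diagonalizing the covariance and using Cauchy–Schwarz, we obtain
$$P_\theta(\mathcal A)\le e^{Cn(r-\rho)^2}\,\mathbb P_r(\mathcal A)^{1/2}\tag{B.8}$$
for every event $\mathcal A$, whenever $|r-\rho|\le c$.

*Step 4: tails.* Fix a grid point $r$ and run the minimization at $r$. Let
$$\Delta(r)=g_{\hat w}(r)/(\hat\sigma^2\hat N_{\hat w})$$
be the resulting correction. Work under $\mathbb P_r$ and condition on $(Pu_r,\hat\sigma)$. Then $\hat w$ is fixed, and $v=Mu_r/\hat\sigma$ is uniform on the sphere of radius $\sqrt\nu$ in the range of $M$. Moreover,
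$$g_w(r)/\hat\sigma^2=v^\top H_rv+v^\top L_{w,r}\hat m.\tag{B.9}$$

Outside an event of probability $Ce^{-cn}$ we have $\|\hat m\|^2\le Cn$. There, $\operatorname{FIC}(\hat w)\le\operatorname{FIC}({\rm wide})\le C/n$ and $\hat V_{\hat w}\ge cn$, so $\hat N_{\hat w}\ge cn$. The right side of (B.9) has conditional mean zero and is $C\sqrt n$-Lipschitz in $v$. By (F2),
$$\mathbb P_r(\sqrt n|\Delta(r)|>x)\le Ce^{-cx^2}\qquad(x\le C\sqrt n).$$

Let $\hat\rho$ be either FIC estimator, and let $a>0$ be a small constant. For $x\le\sqrt n\operatorname{diam}\mathcal R$, sum (B.8) over the grid points within $ax/\sqrt n$ of $\rho$. With (B.7), this gives
$$P_\theta(\sqrt n|\hat\rho-\rho|>x)\le Ce^{-ca^2x^2}+C(2ax+1)e^{Ca^2x^2-cx^2}.$$
For larger $x$ the probability is zero. Choosing $a$ small shows that all moments of $\sqrt n(\hat\rho-\rho)$ are bounded. It remains to prove convergence in distribution.

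*Step 5: consistency of the criterion.* Take nonrandom grid points $r=\rho+O(n^{-1/2})$ and continue under $\mathbb P_r$. Define
$$\hat V_{SS'}=T_r+(L_{S,r}\hat m)^\top L_{S',r}\hat m .$$
If $\hat\sigma$ is replaced by one, then $\hat V_{SS'}$ and $\hat N_S$ are unbiased for (2.3) and (2.4) at $r$. Those values differ from the values at $\rho$ by $O(\sqrt n)$. Also $\hat\sigma\to1$ in probability. By (F1) and a union bound over $|\mathcal M|^2=e^{o(n)}$ pairs,
$$\max_{S,S'}|\hat V_{SS'}-V_{SS'}|+\max_S|\hat N_S-N_S|=o_P(n).\tag{B.10}$$

This extends to all probability vectors by linearity in each index. Since $\hat N_{\hat w}\ge cn$ with probability tending to one, $\operatorname{FIC}(\hat w)=1/\mathcal J_{\hat w}+o_P(1/n)$. The same holds with $w^*$ in place of $\hat w$. For averaging, it follows that
$$1/\mathcal J_{\hat w}=1/\mathcal J_{\mathcal M}+o_P(1/n),\qquad \operatorname{FIC}(\hat w)=1/\mathcal J_{\mathcal M}+o_P(1/n).\tag{B.11}$$

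*Step 6: near-minimizers have nearly the same normalized score.* For nonrandom $w$ with $N_w>0$, put $k_w=g_w(\rho)/N_w\in L^2(P_\theta)$ and $\mathcal D(w)=\|k_w-k_{w^*}\|_2^2$. The set of all such $k_w$ is convex. Indeed, it is the intersection of the cone generated by the $g_S(\rho)$ with the hyperplane $\langle k,g_*\rangle=1$.

We have $\|k_w\|_2^2=1/\mathcal J_w$, and $k_{w^*}$ is the element of least norm. Hence
$$\mathcal D(w)\le1/\mathcal J_w-1/\mathcal J_{\mathcal M}.$$
For averaging, (B.11) gives
$$\mathcal D(\hat w)=o_P(1/n).\tag{B.12}$$

For selection, assume (4.2). Some $S\in\mathcal M$ then has $R_S=o(n)$. For this $S$, Section B.1 gives $N_S=\mathcal J_*+o(n)$ and $\mathcal J_S=\mathcal J_*-o(n)$. Since $\mathcal J_w\le\mathcal J_*$ for every $w$, we get $\mathcal J_{\mathcal M}=\mathcal J_*-o(n)$. Comparing $\hat w$ with $S$ shows that (B.11), and hence (B.12), also hold for selection.

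*Step 7: linearization.* Put $c_S=\hat w_S/N_{\hat w}-w^*_S/N_{w^*}$, so that $\sum_S|c_S|=O_P(1/n)$. By (B.9), the conditional second moment of $\sum_Sc_Sg_S(r)/\hat\sigma^2$ given $(Pu_r,\hat\sigma)$ is
$$\frac{\nu}{\nu+2}T_r\Big(\sum_Sc_S\Big)^2+\Big\|\sum_Sc_SL_{S,r}\hat m\Big\|^2\le\sum_{S,S'}c_Sc_{S'}\hat V_{SS'} .$$
By (B.10), the right side is $\mathcal D(\hat w)+o_P(1/n)$, which is $o_P(1/n)$ by (B.12). Consequently, under $\mathbb P_r$,
$$\Delta(r)=g_{w^*}(r)/N_{w^*}+o_P(n^{-1/2}).$$

By (B.8), this and (B.11) also hold under $P_\theta$. Then (B.6) gives
$$r+\Delta(r)=\rho+k_{w^*}+o_P(n^{-1/2}).$$
By (B.7), with probability arbitrarily close to one, $\bar\rho$ is among a bounded number of such grid points. The expansion and (B.11) therefore hold at $r=\bar\rho$. Truncation has no effect with probability tending to one. Steps 1 and 4 now give parts 2 and 3.

*Step 8: strict improvement.* For symmetric $W$, put weight $\alpha/y$ on the narrow model and the remaining weight on the wide model. Then $L_w=(1+\alpha/y)A$, and
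$$N_w=V_w=\mathcal J_w=T+y+2\alpha+\alpha^2/y .$$
On the other hand, $\mathcal J_{\rm wide}=T+y+2\alpha+\alpha^2/(T+y)$. Subtracting proves part 4. ∎

### B.4 Proof of Theorem 4

Over $\mathcal N_n$, the vector $m$ varies by $o(\sqrt n)$ and $\rho$ varies by $o(1)$. So $\mathcal J_{\rm wide}$ and $\mathcal J_*$ vary by $o(n)$. If (4.2) holds at $\theta_0$, it holds uniformly over $\mathcal N_n$.

Theorem 3 applies along every sequence in $\mathcal N_n$. The denominator of $\mathcal E_n$ is therefore $\mu'(\rho_0)^2/\mathcal J_{\rm wide}+o(1/n)$. Under (4.2), both FIC estimators have maximum risk $\mu'(\rho_0)^2/\mathcal J_*+o(1/n)$. Theorem 2 bounds the numerator below by this same quantity, whether or not (4.2) holds.

The last two claims follow from Theorem 1. Part 1 gives $\mathcal J_*-\mathcal J_{\rm wide}\le\|B\|_F^2\le Cp$, and part 3 gives the constant $8/9$. ∎

### B.5 Proof of Theorem 5

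Take $\mathcal M$ to consist of the narrow and wide models. Then (4.2) holds at $\beta_0=0$.

*Part 1.* Put $G^\circ=G-n^{-1}\operatorname{tr}(G)I$ and $\mathcal J_0=2\|G^\circ\|_F^2$. By (A.1), $\mathcal J_0\ge cn$. The law of $M$ is orthogonally invariant, so we may diagonalize $G^\circ$. Since $\operatorname{tr}G^\circ=0$,
$$E\operatorname{tr}(MG^\circ)=0,\qquad E\|MG^\circ\|_F^2=\frac\nu n\|G^\circ\|_F^2,$$
$$E\|MG^\circ M\|_F^2=(EM_{11}^2-EM_{12}^2)\|G^\circ\|_F^2 .$$
Here $M_{11}$ has the Beta$(\nu/2,p/2)$ law, so $EM_{11}^2\to(1-\gamma)^2$. Also $EM_{12}^2\le1/(n-1)$.

The three random quantities are $C\sqrt n$-Lipschitz functions of a Haar rotation, so their fluctuations are $O_P(1)$ by (F2). Hence
$$T=(1-\gamma)^2\mathcal J_0+o_P(n),\qquad \alpha=\tfrac12\gamma(1-\gamma)\mathcal J_0+o_P(n),$$
$$\mathcal J_*=(1-\gamma^2)\mathcal J_0+o_P(n).\tag{B.13}$$
After division by $n$, these quantities are uniformly Lipschitz in $r$. The approximations are therefore uniform on $\mathcal R$, and Assumption 3 holds with probability tending to one. So does a bound on the condition number of $X$, since $\gamma<1$. Theorems 1 and 4 give the stated limit.

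*Part 2.* With $u=(I-\rho_0W)Y$, consider the estimator
$$\check\rho=\rho_0+u^\top G^\circ u/\mathcal J_0 .$$
At $\rho=\rho_0+t$ we have $u=(I-tG)^{-1}(X\beta+\epsilon)$. In both neighbourhoods $\|X\beta\|^2=O(n^{2/3})$, and $|t|$ and $|\sigma-1|$ are at most $n^{-2/5}$. Thus, uniformly,
$$E\,u^\top G^\circ u=t\mathcal J_0+\beta^\top X^\top G^\circ X\beta+o(\sqrt n),\qquad \operatorname{Var}(u^\top G^\circ u)=\mathcal J_0+o(n).$$
By (B.13), it suffices to show that $\beta^\top X^\top G^\circ X\beta=o(\sqrt n)$ uniformly. This is immediate when $d_n=o(\sqrt n)$.

In the sparse case, $X\beta\sim N_n(0,I)$ for each fixed unit vector $\beta$. Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $s_n$, with at most $(9n)^{s_n}$ points in total. Apply (F1) and a union bound over these points. With probability tending to one, all $s_n$-sparse unit vectors then satisfy
$$|\beta^\top X^\top G^\circ X\beta|\le C\sqrt{ns_n\log n},\qquad \|X\beta\|^2\ge n/2 .$$
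On $\mathcal N^{\rm sp}(s_n)$ it follows that $\|\beta\|^2\le2s_n/n$. The quadratic form is therefore at most $C(s_n^3\log n/n)^{1/2}=o(\sqrt n)$ in absolute value.

*Part 3.* Take a compact interval $\mathcal R\subset(-1,1)$ with $\rho_0$ in its interior, and consider one star. Both $W$ and $W^\top$ vanish on the $(k-1)$-dimensional space of contrasts between leaves. On its orthogonal complement, $W$ has eigenvalues $\pm1$ and squared Frobenius norm $k+1/k$.

In an orthonormal basis of this complement that starts with the constant vector,
$$W=\begin{pmatrix}1&b\\0&-1\end{pmatrix},\qquad G=\begin{pmatrix}(1-\rho)^{-1}&b/(1-\rho^2)\\0&-(1+\rho)^{-1}\end{pmatrix},\qquad b^2=\frac{(k-1)^2}{k}.$$
Summing over the stars gives $A=0$ and
$$T=\frac{2p(k-1)}{k(1+\rho)^2},\qquad \|B\|_F^2=\frac{p(k-1)^2}{k(1-\rho^2)^2},\qquad \operatorname{tr}(MG^2)-\nu\tau^2=\frac T2 .$$
The assumptions hold, and $X$ has condition number one. Finally, $\mathcal J_{\rm wide}=T$ and $\mathcal J_*=T+\|B\|_F^2$, so Theorem 4 gives the stated limit. ∎
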